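# The spectrum of the Stahel-Donoho covariance estimator of smallest outlyingness for high-dimensional Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first stage of the robust PCA method ROBPCA computes the covariance matrix of the fraction $1-\alpha$ of the data with smallest Stahel-Donoho outlyingness. It has been suggested that in high dimensions this subset acts like a random subset. We prove a spectral form of this statement for Gaussian data with $p/n\to\gamma\in(0,1/2)$. The outlyingness is maximized over all directions and is based on smooth, nondegenerate univariate M-estimators, such as the Cauchy maximum likelihood estimator. A vanishing fraction of distant outliers, placed independently of the Gaussian data, is allowed. The standardized estimator follows the Marchenko-Pastur law with ratio $\gamma/(1-\alpha)$, and no eigenvalue separates from its support. The relative efficiency is exactly $1-\alpha$. In the spiked model we obtain the threshold above which a principal component is detected, and the limiting angle of its estimate. The main step shows that the directions in which independent points are most outlying are asymptotically orthogonal.

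*Key words:* Robust covariance estimation, high dimension, random matrices, principal components, efficiency.

## 1 Introduction

The sample covariance matrix is well understood when the dimension $p$ is comparable to the sample size $n$. Pure noise produces eigenvalues that fill the Marchenko-Pastur interval, and a principal component becomes visible only above an explicit threshold (Baik et al., 2005; Baik and Silverstein, 2006; Paul, 2007). A single outlier can destroy this picture. An affine equivariant remedy with a high breakdown value is based on the outlyingness of Stahel (1981) and Donoho (1982). Hubert et al. (2005) retain the fraction $1-\alpha$ of least outlying observations and compute their mean and covariance matrix. This estimator, denoted $SD_{so}$, is the first stage of ROBPCA and of the depth-based method of Zhang et al. (2023).

Debruyne and Hubert (2009) derived the influence function of $SD_{so}$. They observed numerically that its Gaussian efficiency approaches $1-\alpha$ as $p$ grows, and explained this by comparing the retained points to a random subset. They also recommended the estimator for PCA when $n$ is not large relative to $p$. Their analysis keeps $p$ fixed as $n\to\infty$, as do the related studies of Gervini (2002), Zuo and Cui (2005) and Zuo (2006).

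For growing $p$, Depersin and Lecué (2021) gave error bounds for Stahel-Donoho medians. Exact spectral results are known for M-estimators of scatter (Couillet et al., 2015; Zhang et al., 2016), also with spikes (Couillet, 2015) or outliers (Morales-Jimenez et al., 2015). These estimators solve a fixed point equation, and their breakdown value is of order $1/p$. The $SD_{so}$ estimator instead depends on one nonconvex optimization problem for each observation, all posed on the same data. Liu et al. (2026) bound the eigenvalues of arbitrary data-dependent subsets, but such bounds cannot give the Marchenko-Pastur edges in general, since selection can create principal components. For example, keeping the points with the largest absolute first coordinate inflates one variance by a fixed factor, however small $p/n$ is.

In this article we show that selection by outlyingness creates no such components. We assume Gaussian data with $p/n\to\gamma\in(0,1/2)$ and smooth univariate estimators, and we allow $o(n)$ distant outliers. Section 2 gives the definitions and assumptions. Section 3 contains the main theorem and its two ingredients. In Section 4 we deduce a Wishart approximation and the efficiencies, and in Section 5 the phase transition of ROBPCA. All proofs are in the appendix.

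## 2 Definitions

### 2.1 Location and scatter estimators

Let $F$ be the empirical distribution of a data set in $\mathbb R^p$, and let $F^a$ be that of its projections $a^\top x_j$. Given univariate estimators $m$ and $s$ of location and scale, the outlyingness of $x$ is
$$r(x;F)=\sup_{a\ne0}\frac{|a^\top x-m(F^a)|}{s(F^a)}.\tag{1}$$
Let $H$ index the $h$ data points with smallest outlyingness, with ties broken by index. Then
$$T_{so}=\frac1h\sum_{j\in H}x_j,\qquad V_{so}=\frac1h\sum_{j\in H}(x_j-T_{so})(x_j-T_{so})^\top .$$
The usual Gaussian consistency factor tends to one as $p\to\infty$ and is omitted.

### 2.2 Univariate M-estimators

For a distribution $G$ on $\mathbb R$, the pair $(m,s)$, with $s>0$, solves
$$E_G\,\psi\Big(\frac{Z-m}{s}\Big)=0,\qquad E_G\,\rho\Big(\frac{Z-m}{s}\Big)=K.\tag{2}$$
Let $\mathcal G(\beta,\delta)$ be the class of distributions that give mass at most $\beta$ to every interval of length $\delta$ and to the set $\{|z|\ge1/\delta\}$. We assume the following.

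**(M)** The function $\psi$ is odd and $\rho$ is even. Both are bounded and twice continuously differentiable, and $u\psi'(u)$, $u^2\psi''(u)$, $u\rho'(u)$, $u^2\rho''(u)$ are bounded. For all $\beta<1/2$ and $\delta>0$, the system (2) has a unique solution for each $G\in\mathcal G(\beta,\delta)$. On each such class, $m$, $\log s$ and the inverse of the Jacobian matrix of (2) with respect to $(m,s)$ are bounded.

The choice used in the computations of Debruyne and Hubert (2009) is covered.

**Lemma 1** *Condition (M) holds for $\psi(u)=u/(1+u^2)$, $\rho(u)=u^2/(1+u^2)$ and $K=1/2$.*

### 2.3 The high-dimensional model

**(A)** The data consist of independent observations $x_1,\dots,x_n\sim\mathcal N_p(\mu,\Sigma)$, with $\Sigma$ positive definite, and $n_0\ge0$ nonrandom outliers. As $n\to\infty$,
$$p/n\to\gamma\in(0,1/2),\qquad n_0/n\to0,\qquad h/n\to1-\alpha,\quad 0<\alpha\le1/2.$$

The parameters and the outliers may change with $n$. Random outliers that are independent of $x_1,\dots,x_n$ are covered by conditioning. Put
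$$\kappa=\frac{\gamma}{1-\alpha}<1,\qquad\lambda_\pm=(1\pm\sqrt\kappa)^2 .$$
The Marchenko-Pastur law $MP_\kappa$ has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi\kappa x)$ on $[\lambda_-,\lambda_+]$. It is the limiting spectrum of the covariance matrix of $h$ independent standard Gaussian vectors. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

## 3 The spectrum of $SD_{so}$

**Theorem 1** *Assume (M) and (A). There is a constant $D$, depending only on $\psi,\rho,K$ and $\gamma$, with the following property. Suppose that every outlier $o$ satisfies $\|\Sigma^{-1/2}(o-\mu)\|\ge D\sqrt p$, and let $W=\Sigma^{-1/2}V_{so}\Sigma^{-1/2}$. Then, in probability:*

*(i) the empirical distribution of the eigenvalues of $W$ converges weakly to $MP_\kappa$;*

*(ii) $\lambda_{\max}(W)\to\lambda_+$ and $\lambda_{\min}(W)\to\lambda_-$;*

*(iii) $e^\top f(W)e\to\int f\,dMP_\kappa$ for every continuous $f$ and every sequence of nonrandom unit vectors $e$;*

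*(iv) $\|\Sigma^{-1/2}(T_{so}-\mu)\|^2\to\kappa$.*

These are the limits for $h$ regular observations chosen at random. Part (ii) is the main assertion: trimming produces no spurious component at either end of the spectrum.

The bound $1/2$ on $\gamma$ cannot be raised. For $\gamma>1/2$ some hyperplane contains more than half of the data, and the scale of Lemma 1 degenerates in the normal direction.

A distance of order $\sqrt p$ is also needed. By (4) below, coincident outliers at distance $d\sqrt p$ are retained if $d$ is small. They produce a variance of at least $n_0d^2\kappa(1+o(1))$ in their direction, which exceeds $\lambda_+$ once $n_0$ is a large constant.

The proof has two ingredients. The first concerns the optimization problem (1).

**Theorem 2** *Assume (M) and (A). Let $x,x'\sim\mathcal N_p(\mu,\Sigma)$ be independent of each other and of the data. Let $a$ and $a'$ attain the supremum in (1) for $x$ and $x'$, chosen by a measurable rule and scaled so that $a^\top\Sigma a=a'^\top\Sigma a'=1$. Then $a^\top\Sigma a'\to0$ in probability.*

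The sample has directions of unusually small robust scale, and one might expect some of them to attract the maximizers of many points. Theorem 2 excludes this.

In spin glass theory a statement of this kind is called chaos; see Chen and Sen (2017) for spherical models with Gaussian Hamiltonians. We borrow three ideas from that field: the passage from weakly to strongly correlated data (Chatterjee, 2009), the comparison of a quadratic loss with a small gain (Eldan, 2020), and averaging over many replicas (Subag, 2018). Problem (1) resembles a spherical perceptron, but our argument needs no formula for its optimal value.

The second ingredient applies to general data-dependent weights. For an $n\times p$ matrix $X$ with rows $x_j^\top$ and $w\in[0,1]^n$, let $\bar x_w$ be the weighted mean and
$$M(X,w)=\frac1n\sum_{j}w_j(x_j-\bar x_w)(x_j-\bar x_w)^\top .$$
Gradients with respect to $X$ are written as $n\times p$ matrices.

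**Theorem 3** *Let $X,X'$ be independent $n\times p$ standard Gaussian matrices with $p/n\to\gamma\in(0,1/2)$. Let $w=w(X)\in[0,1]^n$ be continuously differentiable, with gradient of at most polynomial growth. Suppose that $E\delta_n\to0$, where*
$$\delta_n=\Big\|\frac1n\sum_j\nabla w_j^\top\nabla w_j\Big\|+\Big\|\frac1n\sum_j\nabla w_j\nabla w_j^\top\Big\| .$$
*Then, on the event $\sum_jw_j\ge n/4$:*

*(a) $\lambda_{\max}(\pm M(X,w))\le\lambda_{\max}(\pm M(X',w))+o_P(1)$ for each sign;*

*(b) $e^\top(M(X,w)+zI)^{-1}e=e^\top(M(X',w)+zI)^{-1}e+o_P(1)$ for fixed $z>0$ and nonrandom unit vectors $e$;*

*(c) $\|X^\top w/n\|^2=\|X'^\top w/n\|^2+o_P(1)$.*

## 4 Wishart approximation and asymptotic relative efficiencies

**Corollary 1** *Assume (M) and (A) with $n_0=0$. On an extension of the probability space there is a matrix $V^*$, such that $hV^*$ is Wishart with $h-1$ degrees of freedom and scale matrix $\Sigma$, and*
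$$\|\Sigma^{-1/2}(V_{so}-V^*)\Sigma^{-1/2}\|\to0\quad\text{in probability}.$$

Hence any limit theorem for Gaussian sample covariance matrices that is stable under such perturbations holds for $V_{so}$, with $n$ replaced by $h$.

Under the assumptions of Theorem 1, parts (i) and (ii) give $p^{-1}\operatorname{tr}W\to1$ and $p^{-1}\|W-I\|_F^2\to\kappa$. For the covariance matrix of all $n$ regular observations the second limit is $\gamma$. By (iv), the squared standardized location errors have the same two limits. The relative efficiency, defined as the ratio of these losses, therefore equals
$$\gamma/\kappa=1-\alpha$$
for location, scatter and shape. This is the value that Debruyne and Hubert (2009) observed by letting first $n$ and then $p$ grow. It holds for every $\gamma<1/2$ and does not depend on $\psi$ and $\rho$.

## 5 The phase transition of ROBPCA

We consider ROBPCA in the form analyzed by Debruyne and Hubert (2009). The data are projected on the first $k$ eigenvectors of $V_{so}$, and later steps choose axes within their span. The estimated principal subspace is thus determined by $V_{so}$. Denote its eigenvalues by $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ and its unit eigenvectors by $\hat v_j$.

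**Theorem 4** *Let the assumptions of Theorem 1 hold with $\Sigma=I+\sum_{j=1}^k\theta_je_je_j^\top$, where $k$ and $\theta_1>\dots>\theta_k>0$ are fixed and the $e_j$ are orthonormal. Then the following limits hold in probability for $j\le k$. If $\theta_j>\sqrt\kappa$,*
$$\hat\lambda_j\to(1+\theta_j)\Big(1+\frac\kappa{\theta_j}\Big),\qquad(\hat v_j^\top e_j)^2\to\frac{1-\kappa/\theta_j^2}{1+\kappa/\theta_j}.$$
*If $\theta_j\le\sqrt\kappa$, then $\hat\lambda_j\to\lambda_+$ and $\hat v_j^\top e_j\to0$. In both cases $\hat v_j^\top e_i\to0$ for $i\ne j$.*

So the ROBPCA subspace is correlated with a component exactly when $\theta_j>\sqrt{\gamma/(1-\alpha)}$. Classical PCA on clean data has threshold $\sqrt\gamma$. Trimming raises it by about 15% for $\alpha=0.25$ and by about 41% for $\alpha=0.5$.

## 6 Conclusion

For Gaussian data with $p/n\to\gamma\in(0,1/2)$ and univariate estimators satisfying (M), the $SD_{so}$ estimator has the limiting spectrum of a random subset, including the extreme eigenvalues. This remains true with a vanishing fraction of distant, independently placed outliers. It determines the efficiency of the estimator and the detection threshold of ROBPCA.

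The proof uses the smoothness of $(m,s)$ and the supremum over all directions. It does not cover the median and MAD, or software versions of ROBPCA that use the univariate MCD and finitely many directions. Non-Gaussian data, a fixed fraction of outliers and rates of convergence are not treated.

## 7 Appendix

By affine equivariance we take $\mu=0$ and $\Sigma=I$, except in the proof of Theorem 4. The regular observations are the rows of $X$, and $n$ is large. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\psi,\rho,K,\gamma$.

We use three standard Gaussian facts (Ledoux, 2001). The first is the Poincaré inequality $\operatorname{Var}f\le E\|\nabla f\|_F^2$. The second is $P(\|X\|>3\sqrt n)\le e^{-n/2}$. The third is that, for a standard Gaussian vector $\omega$,
$$P(\omega\in A)\ge1/2\quad\Longrightarrow\quad P(\operatorname{dist}(\omega,A)\ge d)\le e^{-d^2/2}.\tag{3}$$

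### Proof of Lemma 1

Here (2) consists of the Cauchy likelihood equations. They have a unique solution when all atoms of $G$ have mass below $1/2$ (Copas, 1975; Dümbgen et al., 2015). Put $\zeta=m+is$ and $\varphi(z)=2\arctan((z-m)/s)$. Then (2) says that $E_Ge^{i\varphi}=0$, where
$$e^{i\varphi(z)}=-\frac{z-\zeta}{z-\bar\zeta}.$$

Suppose that $\zeta\to z_0\in\mathbb R\cup\{\infty\}$ along a sequence in $\mathcal G(\beta,\delta)$. If $z_0$ is finite, $e^{i\varphi}$ is uniformly close to $-1$ outside an interval of length $\delta$. If $z_0=\infty$, it is uniformly close to $-\zeta/\bar\zeta$ on $\{|z|<1/\delta\}$. In both cases $|E_Ge^{i\varphi}|\ge1-2\beta-o(1)$, a contradiction. So $m$ and $\log s$ are bounded.

At the solution, the Jacobian matrix is $-(2s)^{-1}E_G[\xi\xi^\top]$ with $\xi=(\cos\varphi,\sin\varphi)^\top$. By the bounds just proved, $\xi$ falls in any sufficiently short arc with probability at most $\beta$, uniformly over the class. For a unit vector $e$, exclude two such arcs around the points orthogonal to $e$. This gives $E_G(e^\top\xi)^2\ge c(\beta,\delta)>0$. ∎

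### A smooth representation of the outlyingness

**Lemma 2** *There are permutation invariant $C^2$ functions $\sigma_0,\sigma_a,\tau_a:\mathbb R^n\to\mathbb R$, depending continuously on the unit vector $a$, and sets $\Omega_n$ with $P(X\in\Omega_n)\to1$, such that the following holds.*

*(a) The functions are bounded by $C$. Moreover $\sigma_0,\sigma_a\ge0$ and $|\sigma_a-\sigma_0|\le Cn_0/n$.*

*(b) Their first partial derivatives and the operator norms of their Hessians are bounded by $C/n$. Changing one coordinate arbitrarily changes their values by at most $C/n$.*

*(c) For $X\in\Omega_n$ and all $a$,*
$$\sigma_a(Xa)=\frac1{s(F^a)}\ge c,\qquad\tau_a(Xa)=\frac{m(F^a)}{s(F^a)},\qquad|\mathbf 1^\top\nabla\sigma_a(Xa)|\le Cn_0/n.$$

*Proof.* Fix $\gamma<\beta_0<\beta_1<\beta_2<\beta_3<1/2$. Let $\Omega_n$ be the set where the empirical distribution of $Xa$ lies in $\mathcal G(\beta_0,\delta)$ for every unit vector $a$.

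Suppose $\|X\|\le3\sqrt n$. Then the set $\{|z|\ge1/\delta\}$ has mass at most $9\delta^2$. If $n_1=\lceil\beta_0n\rceil$ projections lie in an interval of length $\delta$, the corresponding centered submatrix $A$ satisfies $\|Aa'\|\le4\delta\sqrt n$ at some point $a'$ of a $\delta$-net of the sphere. For a fixed subset and net point, $\|Aa'\|^2\sim\chi^2_{n_1-1}$. The union bound is therefore $2^n(3/\delta)^p(C\delta)^{n_1-1}$. For a small fixed $\delta$ we obtain $P(X\in\Omega_n)\to1$.

Choose finitely many smooth functions $g_i:\mathbb R\to[0,1]$ with bounded derivatives, each supported in an interval of length $\delta$ or in $\{|z|\ge1/\delta\}$. We require that, for some $\delta'>0$, each interval of length $\delta'$ and the set $\{|z|\ge1/\delta'\}$ lie in one of the sets $\{g_i=1\}$. Let $\chi_0$ be a smooth cutoff equal to 1 on $[0,\beta_1]$ and to 0 on $[\beta_2,1]$. Put
$$\chi(G)=\prod_i\chi_0(E_Gg_i),\qquad\sigma(G)=\frac{\chi(G)}{s(G)},\qquad\tau(G)=\frac{\chi(G)m(G)}{s(G)},$$
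with $\sigma=\tau=0$ where $\chi=0$. Define $\sigma_a(y)$ and $\tau_a(y)$ by evaluating these functionals at the empirical distribution of $y_1,\dots,y_n$ together with the $n_0$ projected outliers. Define $\sigma_0(y)$ in the same way without the outliers.

If all $E_Gg_i<\beta_3$, then $G\in\mathcal G(\beta_3,\delta')$, so (M) and the implicit function theorem apply. Differentiating (2) along mixtures shows that $\sigma$ and $\tau$ are Lipschitz in total variation. Differentiating it with respect to the sample points gives first derivatives $O(1/n)$, diagonal second derivatives $O(1/n)$ and mixed second derivatives $O(1/n^2)$. The same bounds hold for $\chi$. This proves (a) and (b).

On $\Omega_n$ we have $\chi=1$ near every projected sample. As $s$ is translation invariant, its $n+n_0$ partial derivatives sum to zero. The outliers contribute at most $Cn_0/n$ to this sum, which gives (c). ∎

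From now on we work with
$$r(x,X)=\max_{\|a\|=1}\{a^\top x\,\sigma_a(Xa)-\tau_a(Xa)\}.$$
This function is convex in $x$. For $X\in\Omega_n$ it equals (1), and
$$c\|x\|-C\le r(x,X)\le C\|x\|+C.\tag{4}$$
Let $a=a(x,X)$ be a measurable maximizer and put $b=\sqrt n\,\nabla\sigma_a(Xa)$, so that $\|b\|\le C$. The function $r$ is locally Lipschitz, and almost everywhere
$$\nabla_xr=\sigma_a(Xa)\,a,\qquad\nabla_Xr=\Big(\frac{a^\top x}{\sqrt n}\,b-\nabla\tau_a(Xa)\Big)a^\top .\tag{5}$$
In particular its gradient has norm at most $C(1+\|x\|/\sqrt n)$.

### Proof of Theorem 2

Let $x$ be standard Gaussian and independent of $X$, and write $\hat x=x/\|x\|$. For $0<\theta\le1$, call $(u,v)\in\mathbb R^n\times\mathbb R^p$ a *tilt of size $\theta$* if $\mathbf 1^\top u=0$, one of $u,v$ is zero, and the other has length $\theta\sqrt n$. Put
$$g_{u,v}(a;x,X)=a^\top(x+v)\,\sigma_a\big(Xa+(a^\top\hat x)u\big),\qquad G_{u,v}(x,X)=\max_{\|a\|=1}g_{u,v}(a;x,X).$$
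A nonrandom tilt can increase the maximum only to second order.

**Lemma 3** *There are numbers $\ell_n$ such that $G_{0,0}=\ell_n+o_P(\sqrt n)$ and, uniformly over nonrandom tilts of size $\theta$,*
$$G_{u,v}\le\ell_n+C\theta^2\sqrt n+o_P(\sqrt n).$$

*Proof.* Replacing $\sigma_a$ by $\sigma_0$ costs $o_P(\sqrt n)$. Let $e$ be the first coordinate vector and $J(X)=\max_aa^\top e\,\sigma_0(Xa)$. By rotation invariance, $G_{0,v}$ now has the law of $\|x+v\|J(X)$, and $G_{u,0}$ has the law of $\|x\|J(X+ue^\top)$.

The function $J$ is nonnegative, bounded and $C/\sqrt n$-Lipschitz, so it concentrates around its mean. Also $\|x+v\|^2=p+\|v\|^2+O_P(\sqrt n)$. With $\ell_n=\sqrt p\,EJ(X)$, it remains to show that
$$EJ(X+ue^\top)-EJ(X)\le C\theta^2+o(1).\tag{6}$$

Integrating out the last $p-1$ columns gives a symmetric function $\bar J$ of the first column, with $|\bar J(y)-\bar J(y')|\le Cn^{-1}\sum_i|y_i-y_i'|$. Sorting both vectors yields
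$$|\bar J(y)-\bar J(y')|\le C\int|F_y-F_{y'}|,$$
where $F_y$ is the empirical distribution function of $y$.

Let $y$ be standard Gaussian. We use $\operatorname{Var}F_{y+u}(z)\le1/(4n)$ for $|z|\le n^{1/4}$ and Chebyshev's inequality elsewhere. This gives $E\int|F_{y+u}-EF_{y+u}|\le Cn^{-1/4}$, also for $u=0$. Finally $EF_{y+u}(z)=n^{-1}\sum_i\Phi(z-u_i)$. Since $\sum_iu_i=0$, Taylor's formula shows that its $L^1$ distance to $\Phi$ is at most $\frac12\theta^2\int|\Phi''|$. This proves (6). ∎

Fix $t\in[0,1]$. Take independent standard Gaussian matrices $Y,Z_1,Z_2,\dots$ and vectors $\xi_1,\xi_2,\dots$, and set
$$X_l=\sqrt t\,Y+\sqrt{1-t}\,Z_l.$$
Let $a_l,b_l$ be the vectors $a,b$ that belong to $(\xi_l,X_l)$. Given $Y$, these *replicas* are independent and identically distributed.

**Lemma 4** *Fix $0<\varepsilon\le1$, an integer $L\ge2\varepsilon^{-2}$ and $q,\hat q\ge0$. Let $E_n$ be the event that*
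$$|a_l^\top a_{l'}-q^2|\le\varepsilon^2\quad\text{and}\quad|b_l^\top b_{l'}-\hat q^2|\le\varepsilon^2\qquad\text{for all }l<l'\le L.$$
*If $\limsup P(E_n)>0$, then, with $C$ independent of $t$, $\varepsilon$ and $L$,*
$$q^2+\hat q^2\le C\big(\sqrt t\,q\hat q+tq^2+\varepsilon\big).\tag{7}$$

*Proof.* Put $\theta^2=\sqrt t\,q\hat q+tq^2+\varepsilon$. Since $q,\hat q\le C$, we may assume $\theta\le1$. Pass to a subsequence on which $P(E_n)$ is bounded below. After removing an event of vanishing probability we have on $E_n$, for all $l\le L$,
$$X_l\in\Omega_n,\qquad\sqrt p/2\le\|\xi_l\|\le2\sqrt p,\qquad g_{0,0}(a_l;\xi_l,X_l)\ge\ell_n-\varepsilon\sqrt n.$$
The last bound uses Lemma 3 and the boundedness of $\tau_a$. By (4), $c_l=a_l^\top\xi_l/\sqrt n$ lies in $[c,C]$.

Write $\operatorname{av}$ for the average over $l\le L$, and put
$$\bar a=\operatorname{av}\sigma_{a_l}(X_la_l)\,a_l,\qquad\bar b=\operatorname{av}c_l(a_l^\top\hat\xi_l)\,b_l.$$
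All scalar coefficients here lie in $[c,C]$. The prescribed inner products therefore give
$$\|\bar a\|\ge cq-C\varepsilon,\qquad\|\bar b\|\ge c\hat q-C\varepsilon,$$
and also
$$\|\operatorname{av}c_lb_la_l^\top\|_F\le C(q\hat q+\varepsilon),\qquad\|\operatorname{av}a_la_l^\top\|\le q^2+C\varepsilon^2.\tag{8}$$
By Lemma 2(c), the component of $\bar b$ along $\mathbf 1$ has length $o(1)$.

Take $1/2$-nets of the unit spheres of $\mathbf 1^\perp$ and $\mathbb R^p$. They yield at most $2\cdot5^n$ tilts of size $\theta$, and at each point of $E_n$ one of them satisfies
$$u^\top\bar b+v^\top\bar a\ge\theta\sqrt n\,\big(c\max(q,\hat q)-C\varepsilon\big).\tag{9}$$
Fix a tilt for which (9) holds on a subset $E_n'\subset E_n$ of probability at least $5^{-n}P(E_n)/2$. By Lemma 3, the event
$$\operatorname{av}G_{u,v}(\xi_l,X_l)\le\ell_n+C\theta^2\sqrt n\tag{10}$$
has probability at least $1/2$. As $\log5<2$, (3) provides a point $(Y,Z_l,\xi_l)_{l\le L}$ of $E_n'$ and a point $(Y',Z_l',\xi_l')_{l\le L}$ satisfying (10), at distance at most $2\sqrt n$ from each other. Hence
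$$\|Y'-Y\|_F\le2\sqrt n,\qquad\operatorname{av}\big(\|Z_l'-Z_l\|_F^2+\|\xi_l'-\xi_l\|^2\big)\le2\varepsilon^2n.\tag{11}$$

We evaluate the tilted objective at the second point, using the directions $a_l$ of the first. The argument of $\sigma_{a_l}$ is then $X_la_l+d_l$, where
$$d_l=\sqrt t\,(Y'-Y)a_l+\sqrt{1-t}\,(Z_l'-Z_l)a_l+(a_l^\top\hat\xi_l')u.$$
By (8) and (11), $\operatorname{av}\|d_l\|^2\le C(tq^2+\varepsilon^2+\theta^2)n\le C\theta^2n$. Using also $\|\hat\xi_l'-\hat\xi_l\|\le2\|\xi_l'-\xi_l\|/\|\xi_l\|$, we get
$$\operatorname{av}c_lb_l^\top d_l\ge u^\top\bar b-C(\sqrt t\,q\hat q+\varepsilon)\sqrt n.$$
Taylor's formula and Lemma 2(b) give
$$\begin{aligned}g_{u,v}(a_l;\xi_l',X_l')\ge{}&g_{0,0}(a_l;\xi_l,X_l)+c_lb_l^\top d_l+\sigma_{a_l}(X_la_l)\,a_l^\top v\\&-C\big(\|d_l\|^2/\sqrt n+\theta\|d_l\|+\|\xi_l'-\xi_l\|\big).\end{aligned}$$
Averaging and comparing with (10) yields $u^\top\bar b+v^\top\bar a\le C\theta^2\sqrt n$. By (9), $\max(q,\hat q)\le C\theta$, which is (7). ∎

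Define $\phi_n(t)=E(a_1^\top a_2)^2$ and $\hat\phi_n(t)=E(b_1^\top b_2)^2$. We prove that
$$\sup_{0\le t\le1}\big(\phi_n(t)+\hat\phi_n(t)\big)\to0.\tag{12}$$
The case $t=1$ contains Theorem 2.

Conditional independence and the Hermite expansion of $E[aa^\top\mid X]$ give
$$\phi_n(t)=E\big\|E[a_1a_1^\top\mid Y]\big\|_F^2=\sum_{d\ge0}c_{n,d}\,t^d,\qquad c_{n,d}\ge0,\quad\sum_dc_{n,d}\le C.\tag{13}$$
The same holds for $\hat\phi_n$. Both functions are thus nondecreasing, and it suffices to prove convergence at $t=1$.

*Step 1: extracting a regular configuration.* Suppose that $\phi_n(t)\not\to0$ for a fixed $t$. The matrix $E[a_1a_1^\top\mid Y]$ has bounded trace, so by (13) its expected top eigenvalue does not tend to zero. Along a subsequence there are therefore $\eta>0$ and unit vectors $v(Y)$ with $P(a_1^\top v\ge\eta)\ge\eta$. By Jensen's inequality, any $L'$ replicas all satisfy $a_l^\top v\ge\eta$ with probability at least $\eta^{L'}$.

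Fix $\varepsilon$ and a large $L$. Color each pair $l,l'$ by the cell of a grid of mesh $\varepsilon^2/2$ that contains $(a_l^\top a_{l'},b_l^\top b_{l'})$. For $L'$ large, Ramsey's theorem gives $L$ replicas whose pairs all have the same color. Gram matrices are positive semidefinite, so for large $L$ these inner products are at least $-\varepsilon^2$. The numbers of cells and subsets do not depend on $n$.

By exchangeability, the hypothesis of Lemma 4 therefore holds for some $q,\hat q$. Since $\|\operatorname{av}a_l\|\ge\eta$, we have $q^2\ge\eta^2-C\varepsilon^2$. If instead $\hat\phi_n(t)\not\to0$, the same argument gives such a pair with $\hat q^2\ge\eta^2-C\varepsilon^2$.

*Step 2: $\phi_n(t)\to0$ for $t<1$.* For a sufficiently small $t_0>0$, (7) implies $q^2+\hat q^2\le C\varepsilon$. As $\varepsilon$ is arbitrary, Step 1 shows that $\phi_n(t_0)\to0$. By (13), $c_{n,d}\to0$ for each $d$. Hence $\phi_n(t)\to0$ for every fixed $t<1$.

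*Step 3: $\phi_n(1)\to0$.* Fix $t<1$, write $X=\sqrt t\,Y+\sqrt{1-t}\,Z$, and put $\bar r(x,Y)=E[r(x,X)\mid x,Y]$. The Poincaré inequality gives $E(r-\bar r)^2\le C(1-t)$.

Let $v=v(X)$ be a unit top eigenvector of $E[aa^\top\mid X]$. It is independent of $x$. By (5) and Jensen's inequality,
$$E(v^\top\nabla_x\bar r)^2\le C\,E\big\|E[aa^\top\mid Y]\big\|\le C\phi_n(t)^{1/2}\to0.$$
The definition of $r$ as a maximum gives
$$\sigma_a(Xa)\,|a^\top v|\le\sum_\pm|r(x\pm v,X)-r(x,X)|.$$

For $|z|\le1$ and any square integrable $f$, the Gaussian likelihood ratio and the Cauchy-Schwarz inequality give
$$E|f(x+zv,X,Y)|\le2\big(Ef(x,X,Y)^2\big)^{1/2}.$$
Apply this to $r-\bar r$, and to $v^\top\nabla_x\bar r$ along the segments from $x$ to $x\pm v$. We obtain
$$\limsup E\big[\sigma_a(Xa)|a^\top v|\big]\le C\sqrt{1-t}.$$
The left side does not depend on $t$, and $\sigma_a(Xa)\ge c$ on $\Omega_n$. Therefore
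$$\phi_n(1)\le E\big\|E[aa^\top\mid X]\big\|=E(a^\top v)^2\to0.$$

*Step 4: $\hat\phi_n(1)\to0$.* Otherwise Step 1 gives, for every $\varepsilon$, a pair as in Lemma 4 with $t=1$ and $\hat q^2\ge\eta^2-C\varepsilon^2$. Step 3 forces $q\le\varepsilon$. Then (7) gives $\hat q^2\le C\varepsilon$, a contradiction for small $\varepsilon$. This proves (12). ∎

### Proof of Theorem 3

Write $\partial_j=\partial/\partial w_j$ and $\Lambda=1+\|X\|/\sqrt n$. Choose a smooth function $\ell$ with $\ell(z)\ge\max(z,1/8)$ and $\ell(z)=z$ for $z\ge1/4$. For all $w\in[0,1]^n$ set
$$M(X,w)=\frac1nX^\top QX,\qquad Q=Q(w)=\operatorname{diag}(w)-\frac{ww^\top}{n\,\ell(\mathbf 1^\top w/n)}.$$
This agrees with the earlier definition when $\sum_jw_j\ge n/4$. We have $0\preceq Q\preceq I$ and $\|Q(w)-Q(w')\|\le C\|w-w'\|_\infty$. The matrix $\partial_jQ$ is the $j$th coordinate projection plus a matrix of norm $O(n^{-1/2})$. Hence
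$$\sum_j(\partial_jQ)^2\preceq CI,\qquad\sum_j(\partial_jM)^2\preceq C\Lambda^4I.\tag{14}$$

*An interpolation bound.* Let $S(X,w)$ be smooth, with derivatives of polynomial growth. Suppose that at every $(X,w)$ there are orthogonal projections $\Pi,\Pi'$ of rank at most $B(X)$, and matrices $U_j,U_j'$, such that
$$\sqrt n\,\partial_j\nabla S=U_j\Pi+\Pi'U_j',\qquad\sum_j\big(\|U_j\|_F^2+\|U_j'\|_F^2\big)\le B(X),\tag{15}$$
where $EB(X)^2=O(1)$. We claim that
$$ES(X,w(X))-ES(X',w(X))\to0.\tag{16}$$

Let $X_\vartheta=X\cos\vartheta+X'\sin\vartheta$. Its derivative $\dot X_\vartheta$ is standard Gaussian and independent of $X_\vartheta$, and $X=X_\vartheta\cos\vartheta-\dot X_\vartheta\sin\vartheta$. Gaussian integration by parts in $\dot X_\vartheta$ gives
$$\frac d{d\vartheta}ES(X_\vartheta,w(X))=-\sin\vartheta\;E\sum_j\big\langle\partial_j\nabla S(X_\vartheta,w(X)),\nabla w_j(X)\big\rangle .$$
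Both $\sum_j\|\nabla w_j\Pi\|_F^2$ and $\sum_j\|\Pi'\nabla w_j\|_F^2$ are at most $n\delta_nB(X_\vartheta)$. By (15) and the Cauchy-Schwarz inequality, the derivative is at most $2(EB^2\,E\delta_n)^{1/2}$ in absolute value. Integration over $[0,\pi/2]$ proves (16).

*Parts (b) and (c).* Let $S_0$ be either $e^\top(M+zI)^{-1}e$ or $\|X^\top w/n\|^2$. In both cases $\sqrt n\,\nabla S_0=uv^\top$. In the first case $v=(M+zI)^{-1}e$ and $u=-2QXv/\sqrt n$. In the second, $v=X^\top w/n$ and $u=2w/\sqrt n$.

By (14), each of $f=S_0,u,v$ satisfies $\|f\|^2+\sum_j\|\partial_jf\|^2\le C\Lambda^C$, with $C$ depending on $z$. By Jensen's inequality, $\bar S_0(w)=ES_0(X',w)$ satisfies the same bound with a constant on the right.

The product rule now gives (15) for $S=(S_0-\bar S_0)^2$, where $\Pi$ and $\Pi'$ project on $v$ and $u$. The Poincaré inequality gives $ES(X',w)\le C/n$ uniformly in $w$. Parts (b) and (c) follow from (16).

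*Part (a).* Fix a sign and $\eta>0$. Constants may now depend on $\eta$. Let
$$\bar\lambda(w)=\frac1nE\log\operatorname{tr}\exp\big(\pm nM(X',w)\big),\qquad N(X,w)=\pm M(X,w)-\bar\lambda(w)I.$$
The function $\bar\lambda$ is smooth and within $(\log p)/n$ of $E\lambda_{\max}(\pm M(X',w))$. It is $C$-Lipschitz for $\|\cdot\|_\infty$, so $\sum_j|\partial_j\bar\lambda|\le C$ and the second bound in (14) holds for $N$. By the Poincaré inequality,
$$\sup_wP\big(|\lambda_{\max}(N(X',w))|>\eta\big)\to0.\tag{17}$$

Let $\nu(X)$ be the maximum, over all $w$, of the number of eigenvalues of $N(X,w)$ that exceed $3\eta$. We first show that all moments of $\nu$ are bounded. Put
$$J_w(X)=\Big(\sum_i\big(\lambda_i(N(X,w))-\eta\big)_+^2\Big)^{1/2}.$$
By the Hoffman-Wielandt inequality, $J_w$ is $6/\sqrt n$-Lipschitz on $\{\|X\|\le3\sqrt n\}$. By (17), it vanishes on a subset of this set with probability at least $1/2$. So (3) gives
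$$P(J_w>d,\ \|X\|\le3\sqrt n)\le e^{-nd^2/72}.$$

Choose an $\|\cdot\|_\infty$-net of $[0,1]^n$ with at most $C^n$ points, fine enough to approximate $N$ within $\eta$ in operator norm when $\|X\|\le3\sqrt n$. For a large constant $d$, a union bound shows that $\nu\le d^2/\eta^2$ outside an event of probability $e^{-cn}$. Since always $\nu\le p$, the moments of $\nu$ are bounded.

Let $f:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,3\eta]$ and one on $[4\eta,\infty)$. Take $S=\operatorname{tr}f(N)$, so that
$$\sqrt n\,\nabla S=\pm2n^{-1/2}QXf'(N).$$
Let $\Pi$ be the spectral projection of $N$ for $(3\eta,\infty)$, and put $A_j=\partial_j[f'(N)]$. In an eigenbasis of $N$, the entries of $A_j$ are those of $\partial_jN$ multiplied by divided differences of $f'$. Thus
$$(I-\Pi)A_j(I-\Pi)=0,\qquad\|\Pi A_j\|_F=\|A_j\Pi\|_F\le C\|(\partial_jN)\Pi\|_F.$$
It follows that
$$\sqrt n\,\partial_j\nabla S=\pm\frac2{\sqrt n}\Big\{\big[(\partial_jQ)Xf'(N)+QXA_j\Pi\big]\Pi+QX\Pi A_j(I-\Pi)\Big\}.$$
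Let $\Pi'$ project on the range of $QX\Pi$. By (14), condition (15) holds with $B=C\Lambda^6\nu$.

By (17) and the moment bound, $ES(X',w(X))\to0$. Now (16) gives
$$P\big(\lambda_{\max}(N(X,w(X)))\ge4\eta\big)\le ES(X,w(X))\to0.$$
Together with (17) this proves (a). ∎

### Proof of Theorem 1

Put $r_j=r(x_j,X)$ for $j\le n$. These variables are exchangeable. We first pass from the independent points of Theorem 2 to the sample points.

**Lemma 5** *There are smooth functions $R_j(X)$ such that $\max_j|R_j-r_j|\to0$ in probability. Their gradients $\Gamma_j=\nabla R_j$ satisfy $\|\Gamma_j\|_F\le C(1+\|x_j\|/\sqrt n)$ and*
$$E\Big\|\frac1n\sum_j\Gamma_j^\top\Gamma_j\Big\|+E\Big\|\frac1n\sum_j\Gamma_j\Gamma_j^\top\Big\|\to0.$$

*Proof.* Let $t=1-n^{-1/2}$ and $\mathcal Pf(X)=E_Zf(\sqrt t\,X+\sqrt{1-t}\,Z)$, with $Z$ standard Gaussian. Set $R_j=\mathcal Pr_j$. The bound on $\|\Gamma_j\|_F$ follows from (5).

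Integrate the derivative of $r_j$ along the rotation from $X$ to $\sqrt t\,X+\sqrt{1-t}\,Z$. The angle is $O(n^{-1/4})$, and the velocity is standard Gaussian and independent of the position. Hence $E|R_j-r_j|^6\le Cn^{-3/2}$, and $E\max_j|R_j-r_j|^6\to0$.

Add two independent Gaussian rows $x_{n+1},x_{n+2}$ to $X$, and call the enlarged matrix $\tilde X$. Let $X^\circ$ have rows $x_3,\dots,x_{n+2}$, and put $r_j^\circ=r(x_j,X^\circ)$ for $j=1,2$. Lemma 2(b) gives
$$E(r_j-r_j^\circ)^2\le C/n.\tag{18}$$
Let $\mathcal P$ act on functions of $\tilde X$, pad $\Gamma_j$ with two zero rows, and set $\Gamma_j^\circ=\nabla\mathcal Pr_j^\circ$. The Hermite expansion gives $E\|\nabla\mathcal Pf\|_F^2\le(1-t)^{-1}Ef^2$. So
$$E\|\Gamma_j-\Gamma_j^\circ\|_F^2\le Cn^{-1/2}.$$

Use independent noise matrices to represent $\Gamma_1^\circ$ and $\Gamma_2^\circ$. By (5),
$$\Gamma_j^\circ=\sqrt t\,E[\tilde b_ja_j^\top\mid\tilde X],\qquad j=1,2.$$
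Here $(a_j,b_j)$ are two replicas as in (12), with $Y=X^\circ$. Among its first two coordinates, $\tilde b_j\in\mathbb R^{n+2}$ can be nonzero only in position $j$. Its last $n$ coordinates equal $(a_j^\top\xi_j/\sqrt n)\,b_j$, up to a vector of length $O(n^{-1/2})$.

By (12), $a_1^\top a_2$ and $\tilde b_1^\top\tilde b_2$ tend to zero in probability. Conditional independence gives
$$\Gamma_1^\circ\Gamma_2^{\circ\top}=tE[(a_1^\top a_2)\,\tilde b_1\tilde b_2^\top\mid\tilde X],\qquad\Gamma_1^{\circ\top}\Gamma_2^\circ=tE[(\tilde b_1^\top\tilde b_2)\,a_1a_2^\top\mid\tilde X].$$
All norms involved have bounded moments. Therefore $E\|\Gamma_1\Gamma_2^\top\|_F^2\to0$ and $E\|\Gamma_1^\top\Gamma_2\|_F^2\to0$. Finally, by exchangeability,
$$E\Big\|\frac1n\sum_j\Gamma_j^\top\Gamma_j\Big\|_F^2=\frac1{n^2}\sum_{i,j}E\|\Gamma_i\Gamma_j^\top\|_F^2\to0,$$
and the other sum is handled in the same way. ∎

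*The outliers are discarded.* With probability tending to one, $X\in\Omega_n$ and $\max_j\|x_j\|\le2\sqrt p$. If $D$ is large, (4) then ranks every outlier after every regular observation. So $H$ indexes the $h$ smallest values among $r_1,\dots,r_n$.

*Few observations are close to the cutoff.* For $X^\circ\in\Omega_n$, the convex function $z\mapsto r(z\hat x_1,X^\circ)$ has slope at least $c$ for $z\ge C$, by (4). The variable $\|x_1\|$ has a bounded density and is independent of $(\hat x_1,x_2,X^\circ)$. With (18) this gives, for fixed $\zeta>0$,
$$P(|r_1-r_2|\le7\zeta)\le C\zeta+o(1).$$

Fix a small $\eta>0$. An interval containing $\eta n$ of the $r_j$ produces at least $\eta^2n^2$ close ordered pairs. By Markov's inequality we can thus choose $\zeta$ such that, with probability at least $1-\eta$, no interval of length $7\zeta$ contains more than $\eta n$ of them.

The Poincaré inequality gives $\operatorname{Var}r_1\le C$. Since $h/n\to1-\alpha\in(0,1)$, Markov's inequality also shows that the $h$th order statistic satisfies $r_{(h)}-Er_1=O_P(1)$.

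*Bracketing by smooth weights.* Let $\omega:\mathbb R\to[0,1]$ be smooth, one on $(-\infty,0]$ and zero on $[1,\infty)$. For integers $i$ define
$$z_i=Er_1+i\zeta,\qquad w_j^{(i)}=\omega\big((R_j-z_i)/\zeta\big).$$
By Lemma 5, Theorem 3 applies to each $w^{(i)}$, and hence simultaneously to any fixed finite family of them. With probability at least $1-\eta$, the index $i$ with $z_i\le r_{(h)}<z_{i+1}$ lies in a fixed finite set.

Put $w^\pm=w^{(i\pm2)}$. When $\max_j|R_j-r_j|\le\zeta$, we have
$$w^-\le\mathbf 1_H\le w^+,$$
and the three vectors agree except where $r_j\in[z_{i-3},z_{i+4}]$. With probability at least $1-3\eta$ there are therefore sets $H^\pm$ of sizes $h\pm\lceil\eta n\rceil$, depending only on $X$, such that
$$\mathbf 1_{H^-}\le w^-\le\mathbf 1_H\le w^+\le\mathbf 1_{H^+}.$$

*Comparison with Wishart matrices.* We have $W=(n/h)M(X,\mathbf 1_H)$. The matrix $M(X,w)$ is nondecreasing in $w$, because
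$$v^\top M(X,w)v=\min_{z}\frac1n\sum_jw_j(v^\top x_j-z)^2.$$
Theorem 3(a) now gives
$$\lambda_{\max}(M(X,\mathbf 1_H))\le\lambda_{\max}(M(X',\mathbf 1_{H^+}))+o_P(1),$$
$$\lambda_{\min}(M(X,\mathbf 1_H))\ge\lambda_{\min}(M(X',\mathbf 1_{H^-}))-o_P(1).$$
In the same way, Theorem 3(b) places $e^\top(M(X,\mathbf 1_H)+zI)^{-1}e$ between the corresponding quantities for $M(X',\mathbf 1_{H^\pm})$, up to $o_P(1)$.

Given $X$, the matrices $nM(X',\mathbf 1_{H^\pm})$ are Wishart with $|H^\pm|-1$ degrees of freedom. After scaling, their spectral distributions converge to Marchenko-Pastur laws and their extreme eigenvalues converge to the endpoints (Bai and Silverstein, 2010). Their resolvent forms concentrate and, by rotation invariance, have the same mean as the normalized trace of the resolvent. All these limits are continuous in $\eta$.

Letting $\eta\to0$, we obtain $\lambda_{\max}(W)\le\lambda_++o_P(1)$, $\lambda_{\min}(W)\ge\lambda_--o_P(1)$, and
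$$e^\top(W+zI)^{-1}e\to\int\frac{dMP_\kappa(x)}{x+z}\qquad(z>0).$$
This proves (iii). As the sequence $e$ is arbitrary and the resolvent is bounded, the last convergence holds in $L^1$ uniformly in $e$. Averaging over a basis gives (i), and (i) supplies the reverse inequalities in (ii).

For (iv), note that $\|X^\top(w^+-\mathbf 1_H)\|/n\le3\sqrt\eta$ on the event above when $\|X\|\le3\sqrt n$. Given $X$, the variable $\|X'^\top w^+\|^2$ is distributed as $\|w^+\|^2\chi_p^2$. Theorem 3(c) and $\eta\to0$ give $\|X^\top\mathbf 1_H/n\|^2\to(1-\alpha)\gamma$. Hence $\|T_{so}\|^2\to\kappa$. ∎

### Proof of Corollary 1

Without outliers the law of $W$ is orthogonally invariant. On an extended space we can write $W=O\operatorname{diag}(\lambda_i)O^\top$, with $O$ Haar distributed and independent of the ordered eigenvalues $\lambda_i$.

Independently, draw the ordered eigenvalues $\lambda_i^*$ of $h^{-1}$ times a standard Wishart matrix with $h-1$ degrees of freedom. Then $V^*=O\operatorname{diag}(\lambda_i^*)O^\top$ has the required law. Both lists of eigenvalues satisfy (i) and (ii), and the support of $MP_\kappa$ is an interval. Hence $\max_i|\lambda_i-\lambda_i^*|\to0$ in probability. ∎

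### Proof of Theorem 4

We use the determinant argument of Benaych-Georges and Nadakuditi (2011). Let $U=(e_1,\dots,e_k)$, $\Theta=\operatorname{diag}(\theta_j)$ and $A_n(z)=U^\top W(zI-W)^{-1}U$. By Theorem 1(ii), (iii) and polarization, $A_n(z)\to g(z)I_k$ in probability, locally uniformly on $\mathbb C\setminus[\lambda_-,\lambda_+]$, where
$$g(z)=\int\frac{x}{z-x}\,dMP_\kappa(x).$$
The Marchenko-Pastur equation reads $z=(1+1/g)(1+\kappa g)$. On $(\lambda_+,\infty)$, the function $g$ decreases from $\kappa^{-1/2}$ to 0.

Since $V_{so}=\Sigma^{1/2}W\Sigma^{1/2}$,
$$\det(zI-V_{so})=\det(zI-W)\det(I_k-\Theta A_n(z)).$$
By Hurwitz's theorem, the eigenvalues that separate from $\lambda_+$ converge to the simple roots $z_j=(1+\theta_j)(1+\kappa/\theta_j)$ of $\theta_jg(z)=1$. There is one for each $\theta_j>\sqrt\kappa$. The other $\hat\lambda_j$ with $j\le k$ tend to $\lambda_+$, because $\hat\lambda_j\ge\lambda_j(W)\to\lambda_+$.

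For the eigenvectors we use the identity
$$U^\top V_{so}(zI-V_{so})^{-1}U=(I_k+\Theta)^{1/2}A_n(I_k-\Theta A_n)^{-1}(I_k+\Theta)^{1/2}.$$
It shows that the measure with mass $(\hat v_j^\top e_i)^2$ at $\hat\lambda_j$, $j\le p$, converges weakly to the measure $\pi_i$ determined by
$$\int\frac{x}{z-x}\,d\pi_i(x)=\frac{(1+\theta_i)g(z)}{1-\theta_ig(z)}.$$
Since $z-\lambda_+=(1-\sqrt\kappa\,g)^2/g$, this measure has no atom at $\lambda_+$. To the right of $\lambda_+$ it has no mass if $\theta_i\le\sqrt\kappa$. Otherwise it has a single atom there, at $z_i$, with mass
$$-\frac{1+\theta_i}{\theta_i^2z_i\,g'(z_i)}=\frac{1-\kappa/\theta_i^2}{1+\kappa/\theta_i}.$$
Each $z_j$ attracts exactly one eigenvalue, so all the stated limits of $\hat v_j^\top e_i$ follow. ∎
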